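\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[super,sort&compress]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Gaussian Hopfield networks have exponentially many robust stable states:
the capacity tradeoff at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory is useful only if its stable states survive noise. Chaudhuri and Fiete obtained exponentially many such states from an expander architecture with hidden neurons, having set spin glasses aside because their basins of attraction appeared too small. We show that a spin glass already suffices. Consider a fully connected Hopfield network of $N$ neurons with symmetric, independent Gaussian weights. The number of its stable states grows at the exponential rate $\Sigma_0=0.1992\ldots$. For every $\alpha<\Sigma_0$, with high probability, $e^{\alpha N}$ of these states each correct a constant fraction of arbitrary errors, the fraction depending on $\alpha$. We also determine what robustness costs in this network. If neurons are corrupted independently with probability $p$ and then updated in random order, the number of states recalled exactly grows at the rate $\Sigma_0-(1.012\ldots+o(1))\sqrt{p\ln(1/p)}$, where first $N\to\infty$ and then $p\to0$. For worst-case errors and random update order the loss has the same order. The robust states are an exponentially small fraction of all stable states, and the proof gives no efficient way to find them.
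\end{abstract}

\section*{Introduction}

A Hopfield network\cite{Hopfield} holds memories as stable states of its dynamics, and it retrieves a memory by relaxing from a corrupted copy. Chaudhuri and Fiete\cite{CF} set two standards for such a network. It has \emph{high capacity} if its $N$ neurons support $e^{\alpha N}$ memories for some constant $\alpha>0$, the \emph{information rate}. It is \emph{robust} if each memory is recovered when every neuron is corrupted with a small probability $p$ that does not depend on $N$.

Meeting both standards has seemed to require careful design. The Hebb rule recalls on the order of $N/\ln N$ random patterns exactly\cite{MPRV}. Networks built from cliques store far more states, but at an information rate that tends to zero\cite{HT,FST}. Other models obtain exponential capacity from higher-order interactions\cite{Demircigil}, or capacity exponential in the size of a hidden layer\cite{KKL}. Chaudhuri and Fiete meet both standards with pairwise weights, by wiring groups of hidden constraint neurons along an expander graph. When input degrees are at least five, as their expansion lemma requires, the rate guaranteed by their Eq.~3 is below $0.007$ bits per neuron.

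The least designed network is the Sherrington--Kirkpatrick spin glass\cite{SK}, whose weights are independent Gaussians. Its expected number of stable states is $e^{(0.1992\ldots+o(1))N}$, which amounts to $0.287$ bits per neuron\cite{TE,BM,ADLO}. Chaudhuri and Fiete list it among the networks that have many minima but lack robustness. Simulations by Marsh et al.\cite{Marsh} support this view for the usual dynamics: minima found from random starts have vanishing basins under random sequential updates, although the same simulations indicate extensive basins under steepest descent.

Such simulations do not see rare states. Treves and Amit\cite{TA} predicted \emph{gapped} states, in which the input to every neuron is bounded away from threshold. Minzer, Sah and Sawhney\cite{MSS} established their existence for $\pm1$ weights, and Dandi, Gamarnik and Zdeborov\'a\cite{DGZ} did so for general weights with $o(N)$ exceptional neurons. Both proofs include a numerical verification. McKenna and Wu\cite{MW} give complexity formulas for gapped states. Closest to our question, Sellke\cite{Sellke} showed that a gapped state is enclosed by an energy barrier of order $N$, so that Glauber dynamics mixes slowly at low temperature. To our knowledge, none of this work determines how many states can be recalled at a given noise level.

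Here we answer that question for small $p$, with upper and lower bounds that agree in the leading constant. The answer shows that a Gaussian network is a robust high-capacity memory, with a rate more than forty times the one guaranteed for the expander construction. It has no hidden neurons, and errors may fall on any neuron.

\section*{Results}

\subsection*{Robust exponential capacity from unstructured weights}

The network has states $x\in\{-1,1\}^N$ and a symmetric weight matrix $W$ with zero diagonal. The weights $W_{ij}$, $i<j$, are independent $\mathcal N(0,1/N)$ variables. The \emph{margin} of neuron $i$ in state $x$ is
\[
h_i(x)=x_i(Wx)_i .
\]
An update flips the neuron if its margin is negative, and a state is stable if no margin is negative. ``With high probability'' refers to the choice of $W$ as $N\to\infty$ with all other parameters fixed.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
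\begin{equation}\label{eq:Sigma}
\Sigma(\gamma)=\ln2+\max_{m\in\mathbb R}\Big[-\frac{m^2}{2}+\ln\Phi(m-\gamma)\Big].
\end{equation}
At $\gamma=0$ the maximizer is the root $t_0=0.5060\ldots$ of $t=\varphi(t)/\Phi(t)$. We have $\Sigma_0:=\Sigma(0)=0.1992\ldots$ and $\Sigma'(0)=-t_0$.

\begin{thm}\label{thm:any}
For every $\alpha<\Sigma_0$ there is $\delta>0$ such that, with high probability, at least $e^{\alpha N}$ stable states $x$ have the following property. From every state within Hamming distance $\delta N$ of $x$, every update order that visits each neuron infinitely often leads to $x$. For $\alpha>\Sigma_0$, with high probability there are fewer than $e^{\alpha N}$ stable states in all.
\end{thm}

\subsection*{The tradeoff between capacity and noise}

Our main result quantifies how much of the rate $\Sigma_0$ is lost at noise level $p$. Starting from a stable state $x$, flip each neuron independently with probability $p$, and then update neurons in random order. The \emph{recall probability} of $x$ is the probability, for the given $W$, that the network ends exactly at $x$. Let $C_N(p)$ be the number of stable states with recall probability at least $1/2$. Throughout the paper,
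\[
L=\ln(1/p),\qquad \nu=\sqrt{pL}.
\]

\begin{thm}\label{thm:main}
For every $\epsilon>0$ there is $p_0>0$ such that, for each fixed $p\in(0,p_0)$, with high probability
\[
\Sigma_0-(2t_0+\epsilon)\nu\ \le\ \frac1N\ln C_N(p)\ \le\ \Sigma_0-(2t_0-\epsilon)\nu .
\]
The same holds if $1/2$ is replaced by any constant in $(0,1)$. The lower bound is attained by states that are each recalled within $6N\ln N$ single-neuron updates with probability at least $1-2/N$.
\end{thm}

The upper bound confirms the usual picture of spin glasses for typical states: at any fixed small $p$, all but an exponentially small fraction of the stable states fail to be recalled. The lower bound shows that the remaining states carry nearly the whole information rate.

Placing the errors adversarially changes the loss by at most a constant factor. Let $C_N^{\rm adv}(p)$ count the stable states $x$ that are reached with probability at least $1/2$, under random update order, from \emph{every} state within distance $pN$ of $x$.

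\begin{thm}\label{thm:adv}
For each sufficiently small fixed $p>0$, with high probability
\[
\Sigma_0-15\nu\ \le\ \frac1N\ln C_N^{\rm adv}(p)\ \le\ \Sigma_0-\nu .
\]
\end{thm}

\subsection*{A margin threshold decides which states are recalled}

Call a state \emph{$\gamma$-gapped} if all its margins are at least $\gamma$. For small $\gamma$, demanding this gap lowers the rate by about $t_0\gamma$. Theorem~\ref{thm:main} holds because the gap needed for recall is $2\nu$, to leading order.

A heuristic calculation suggests this value. To a first approximation, the noise adds a Gaussian of variance $4p$ to each margin\cite{KA}. A typical $\gamma$-gapped state has on the order of $\gamma N$ margins near $\gamma$, so roughly $\gamma e^{-\gamma^2/8p}N$ neurons are driven the wrong way. When $\gamma=c\nu$ this is $p^{1/2+c^2/8}N$, up to logarithmic factors. It exceeds the original $pN$ errors when $c<2$.

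The calculation covers only the first step, and it ignores that $x$ was selected using $W$. The next two statements cover the whole trajectory and hold for all states at once. They require only that $W$ be \emph{regular}, a short list of deterministic conditions that Gaussian weights satisfy with high probability (SI, Section~\ref{sec:reg}). In both, $\eta\in(0,1)$ is fixed, $p$ is fixed and sufficiently small in terms of $\eta$, and $N$ is large.

\begin{prop}\label{prop:recall}
Let $W$ be regular and $\gamma=(2+\eta)\nu$. Suppose that $x$ is $\gamma$-gapped and that at most $20\gamma N$ of its margins are at most $2\gamma$. Then $x$ is recalled within $6N\ln N$ updates with probability at least $1-2/N$.
\end{prop}

\begin{prop}\label{prop:fail}
Let $W$ be regular and $\gamma=(2-\eta)\nu$. Suppose that $x$ is stable and that at least $N\sqrt p/L$ of its margins are below $\gamma$. Then, with probability $1-o(1)$ uniformly in $W$ and $x$, the network started from the noisy copy of $x$ ends at a state of strictly lower energy than $x$.
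\end{prop}

Below the threshold, the noise starts an avalanche of flips. The noise raises the energy by $O(pN)$, whereas the first $p^{0.6}N$ flips of the avalanche lower it by at least a constant times $p^{0.9}N/L$. After that the network cannot return to $x$.

\section*{Discussion}

The expander network has many shallow minima in addition to its memories, and only the memories count toward its capacity\cite{CF}. When a Gaussian network is assessed in the same way, it too is robust and has high capacity. Hidden layers, shared inputs and sparse constraints are therefore not necessary for this combination. The part played by expansion is taken over by cancellation: the total drive from one small set of neurons onto another is small compared with the size of the sets.

The designed network keeps real advantages. It has $O(N)$ synapses with a few weight values, while the Gaussian network has order $N^2$ real-valued synapses. Its memories are also easy to generate. In contrast, Huang and Sellke\cite{HS} proved that Lipschitz and low-degree algorithms fail to find gapped states of the Gaussian network. This suggests that the main benefit of structure is to make robust states accessible and cheap to wire.

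Several questions remain. Our upper bounds concern the Gaussian network and do not limit designed networks. We have not optimized $\delta$ or $p_0$, and the values given by the proofs are very small. The largest noise level at which a Gaussian network retains a positive rate is not determined here, and neither is the sharp constant in Theorem~\ref{thm:adv}.

\section*{Methods}

\subsection*{Dynamics and conventions}

The energy of a state is $E(y)=-\frac12y^TWy$. Flipping neuron $i$ changes it by $2h_i(y)$, so every flip made by the dynamics lowers it. \emph{Random order} means that each step updates one neuron, chosen uniformly and independently of the past.

Replacing $W_{ij}$ by $x_iW_{ij}x_j$ maps any given state $x$ to the all-ones state $\one$, and we do this whenever one state is under study. We then write $h=W\one$ for its vector of margins. A state with error set $S$ is $y=\one-2\,\one_S$, and
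\begin{equation}\label{eq:basic}
Wy=h-2W\one_S,\qquad E(y)-E(\one)=2\sum_{i\in S}h_i-2\,\one_S^TW\one_S .
\end{equation}
Let $T(S)=\{i:(Wy)_i<0\}$. A neuron updated in state $y$ is in error afterwards exactly when it belongs to $T(S)$.

The notation $o(1)$ refers to $N\to\infty$. Unmarked norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$ denote positive constants independent of $N$.

\subsection*{Standard inequalities}

Besides the Paley--Zygmund, Doob and Azuma inequalities, we use the following.

\emph{Gaussian concentration}\cite{Ledoux}. Let $X$ be a standard Gaussian vector. For a closed set $B$, $\P(X\in B)\,\P(\mathrm{dist}(X,B)\ge r)\le e^{-r^2/4}$. For $1$-Lipschitz $F$, $\P(F(X)\le\E F(X)-r)\le e^{-r^2/2}$.

\emph{Convex concentration}\cite{Ledoux}. If $X$ has independent coordinates in $[0,1]$ and $F$ is convex and $1$-Lipschitz, then $F(X)$ exceeds its median by $r$ with probability at most $4e^{-r^2/16}$.

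\emph{Sudakov's inequality}\cite{LT}. If $X_1,\dots,X_M$ are centered and jointly Gaussian with $\E(X_a-X_b)^2\ge d^2$ for $a\ne b$, then $\E\max_aX_a\ge c\,d\sqrt{\ln M}$.

\emph{Shifts of convex sets}\cite{Prekopa}. For a centered Gaussian vector $X$ and a convex set $K$, the function $a\mapsto\P(X+a\in K)$ is log-concave. If $K=-K$, it is therefore largest at $a=0$ (Anderson's inequality).

\emph{Esseen's inequality}\cite{Feller}. Let two distributions on $\mathbb R$ have finite means and characteristic functions $\phi,\tilde\phi$, and let the second have density at most $D$. For every $\Theta>0$, their distribution functions differ by at most $C\int_{-\Theta}^{\Theta}|\phi(\theta)-\tilde\phi(\theta)|\,|\theta|^{-1}d\theta+CD/\Theta$.

\begin{thebibliography}{99}
\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{PNAS} 79 (1982).
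\bibitem{CF} R. Chaudhuri and I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019. See also Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes, \emph{NeurIPS} (2019).
\bibitem{MPRV} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich and S.~S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inf. Theory} 33 (1987).
\bibitem{HT} C. Hillar and N.~M. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625.
\bibitem{FST} I. Fiete, D.~J. Schwab and N.~M. Tran. A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029.
\bibitem{Demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. arXiv:1702.01929.
\bibitem{KKL} M. Shafiei Kafraj, D. Krotov and P.~E. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.
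\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35 (1975).
\bibitem{TE} F. Tanaka and S.~F. Edwards. Analytic theory of the ground state properties of a spin glass. I. \emph{J. Phys. F} 10 (1980).
\bibitem{BM} A.~J. Bray and M.~A. Moore. Metastable states in spin glasses. \emph{J. Phys. C} 13 (1980).
\bibitem{ADLO} L. Addario-Berry, L. Devroye, G. Lugosi and R.~I. Oliveira. Local optima of the Sherrington--Kirkpatrick Hamiltonian. arXiv:1712.07775.
\bibitem{Marsh} B.~P. Marsh et al. Enhancing associative memory recall and storage capacity using confocal cavity QED. arXiv:2009.01227.
\bibitem{TA} A. Treves and D.~J. Amit. Metastable states in asymmetrically diluted Hopfield networks. \emph{J. Phys. A} 21 (1988).
\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. arXiv:2305.03543.
\bibitem{DGZ} Y. Dandi, D. Gamarnik and L. Zdeborov\'a. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.
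\bibitem{MW} B. McKenna and Q. Wu. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374.
\bibitem{Sellke} M. Sellke. Exponentially slow mixing of the low temperature SK model. Preprint (2025).
\bibitem{KA} T.~B. Kepler and L.~F. Abbott. Domains of attraction in neural networks. \emph{J. Physique} 49 (1988).
\bibitem{HS} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS (2001).
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer (1991).
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley (1971).
\bibitem{GL} D. Gamarnik and Q. Li. On the max-cut of sparse random graphs. \emph{Random Struct. Algorithms} 52 (2018).
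\bibitem{Talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Vol.~II. Springer (2011).
\bibitem{KP} J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks} 1 (1988).
\bibitem{SS} M. Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42 (1996).
\end{thebibliography}

\newpage
\begin{center}\textbf{\Large Supplementary Information}\end{center}

\section{Regular weight matrices}\label{sec:reg}

Define $\omega(s)=5\sqrt{s\ln(e/s)}$, which is increasing on $(0,1]$. A symmetric matrix $W$ with zero diagonal is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\|W\|\le3$, $\max|W_{ij}|\le N^{-1/3}$, and no state has a zero margin.
\item[(R2)] The matrix $V$ with entries $W_{ij}^2-1/N$ satisfies $\|V\|\le N^{-1/8}$, and each of its row sums is at most $N^{-1/8}$ in absolute value.
\item[(R3)] For all $1\le k\le N$ and all $u,v\in\{0,\pm1\}^N$ with at most $k$ nonzero entries each, $|u^TWv|\le k\,\omega(k/N)$.
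\end{enumerate}
These conditions are unchanged when $W_{ij}$ is replaced by $x_iW_{ij}x_j$.

\begin{lem}\label{lem:reg}
Gaussian weights are regular with high probability.
\end{lem}

\begin{proof}
Condition (R1) follows from Gaussian tails and the classical fact that $\|W\|\to2$ in probability. The row sums in (R2) are controlled by $\chi^2$ tails. The entries of $V$ above the diagonal are independent and centered, with $j$th absolute moments $O(N^{-j})$. Hence the off-diagonal part $V_0$ has $\E\,\mathrm{tr}\,V_0^4=O(1/N)$, and Markov's inequality gives the norm bound.

In (R3), $u^TWv$ is a centered Gaussian of variance at most $2k^2/N$. There are at most $(2eN/k)^{2k}\le(eN/k)^{4k}$ pairs $(u,v)$. The failure probability is therefore at most $\sum_k2(eN/k)^{4k-25k/4}=o(1)$.
\end{proof}

\begin{lem}\label{lem:sparse}
Let $W$ be regular, let $1\le k\le N$ be an integer, and let $\beta>0$. If $\|v\|_\infty\le\beta$ and $\|v\|_1\le\beta k$, then fewer than $k/2$ entries of $Wv$ exceed $2\beta\,\omega(k/N)$ in absolute value.
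\end{lem}

\begin{proof}
The vector $v/\beta$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $k$ nonzero entries. So $|u^TWv|\le\beta k\,\omega(k/N)$ for every $u$ as in (R3). If there were $\lceil k/2\rceil$ large entries, taking $u$ to be their signs would contradict this bound.
\end{proof}

\section{Counting gapped states: moments}\label{sec:moments}

This section and the next prove the following count. The exponent $\Sigma(\gamma)$ is known, and the second moment calculation, including its use of log-concavity, follows the plan of earlier work\cite{GL,MSS,DGZ}. We give a full proof because we need a high-probability count with no exceptional neurons. For small gaps the key inequality can be checked by hand.

\begin{prop}\label{prop:count}
Fix $0<\rho<\gamma<0.009$ and $\epsilon>0$. With high probability:
\begin{enumerate}
\item[(a)] at least $e^{N(\Sigma(\gamma)-\epsilon)}$ states are $\gamma$-gapped and have at most $20\gamma N$ margins that are at most $2\gamma$;
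\item[(b)] at most $e^{N(\Sigma(\gamma-\rho)+8\rho+\rho\ln(1/\rho))}$ states have fewer than $\rho N$ margins below $\gamma$;
\item[(c)] at most $e^{N(\Sigma_0+\epsilon)}$ states are stable.
\end{enumerate}
\end{prop}

Let $t=t(\gamma)$ be the maximizer in Eq.~\ref{eq:Sigma} and put $s=t-\gamma$. Then $t=\varphi(s)/\Phi(s)$ and $\Sigma'(\gamma)=-t$. The ratio $\varphi/\Phi$ is decreasing and equals $0.50916\ldots$ at $1/2$. Consequently
\begin{equation}\label{eq:st}
0.5\le s\le t\le0.51\qquad\text{for }0\le\gamma\le0.009 .
\end{equation}
In this range $\Sigma(\gamma)\ge\Sigma_0-0.51\gamma>0.19$.

\subsection*{First moment}

Form $G$ from $W$ by adding independent $\mathcal N(0,2/N)$ diagonal entries, and set $g_i(x)=x_i(Gx)_i=h_i(x)+G_{ii}$. With high probability all entries of $G$ are at most $N^{-1/3}$ in absolute value, so $g_i$ and $h_i$ differ by $o(1)$.

For fixed $x$, the vector $g(x)$ has covariance $I+\one\one^T/N$. It thus has the law of a standard Gaussian vector plus $m\one$, where $m\sim\mathcal N(0,1/N)$ is independent of that vector. Let $Z_\gamma$ count the states with all $g_i\ge\gamma$. For every real $\gamma$,
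\[
\E Z_\gamma=2^N\,\E\,\Phi(m-\gamma)^N=2^N\sqrt{\frac N{2\pi}}\int e^{N(-m^2/2+\ln\Phi(m-\gamma))}\,dm .
\]
Since $-1\le(\ln\Phi)''\le0$,
\begin{equation}\label{eq:first}
e^{N\Sigma(\gamma)}/\sqrt2\ \le\ \E Z_\gamma\ \le\ e^{N\Sigma(\gamma)} .
\end{equation}
Markov's inequality with a slightly negative $\gamma$ proves (c).

Next let $0\le\gamma'\le0.009$ and $0\le a\le0.3$. If $m\ge-1$ then $\Phi(m-\gamma')>1/7$, and if $m<-1$ then $2(\Phi(m-\gamma')+a)\le1$. Hence
\begin{equation}\label{eq:perturb}
2^N\,\E\big(\Phi(m-\gamma')+a\big)^N\le e^{N(\Sigma(\gamma')+7a)}+1 .
\end{equation}
We apply this to $Y=\sum_x\prod_i\psi(g_i(x))$ for two choices of $\psi$.

First let $\psi$ equal $1$ on $[\gamma-\rho,\infty)$ and $\rho$ elsewhere. By Eq.~\ref{eq:perturb} with $\gamma'=\gamma-\rho$ and $a=\rho$, with high probability $Y\le e^{N(\Sigma(\gamma-\rho)+8\rho)}$. Each state in (b) contributes at least $\rho^{\rho N}$ to $Y$. This proves (b).

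Now let $\psi=\one_{[0,\infty)}+\one_{[0,3\gamma]}$. By Eq.~\ref{eq:perturb} with $\gamma'=0$ and $a=1.2\gamma$, with high probability $Y\le e^{N(\Sigma_0+9\gamma)}$. A $\gamma$-gapped state with more than $20\gamma N$ margins at most $2\gamma$ contributes at least $2^{20\gamma N}$. There are thus at most $e^{N(\Sigma_0-4\gamma)}$ such states, which is exponentially smaller than $e^{N\Sigma(\gamma)}$. To prove (a), it remains to show that for every $\epsilon>0$ there are, with high probability, at least $e^{N(\Sigma(\gamma)-\epsilon)}$ states that are $\gamma$-gapped.

\subsection*{Second moment}

Let $\Phi_2(a;r)$ be the probability that two standard normals with correlation $r$ are both at most $a$. Define
\[
f_r(m)=-\frac{m^2}2+\frac{1+r}2\ln\Phi_2(m-\gamma;r),\qquad
I(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)} .
\]
Then $\Sigma(\gamma)=\ln2+f_0(t)$ and $\binom N{N(1+q)/2}\le2^Ne^{-NI(q)}$.

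\begin{lem}\label{lem:ineq}
For $0\le\gamma\le0.009$ and $0\le q<1$,
\[
f_q(t)+f_{-q}(t)-2f_0(t)+\tfrac12f_q'(t)^2+\tfrac12f_{-q}'(t)^2\le I(q).
\]
\end{lem}

\begin{proof}
The Hermite expansion of the bivariate normal law gives $\Phi_2(s;r)=\Phi(s)^2(1+K(r))$, where
\[
K(r)=\sum_{k\ge1}c_kr^k,\qquad c_k=t^2\,\mathrm{He}_{k-1}(s)^2/k!\ \ge0 .
\]
By Eq.~\ref{eq:st}, $c_1=t^2\ge1/4$, $c_1+c_2=t^2+t^2s^2/2\le0.294$, and $K(1)=1/\Phi(s)-1\le0.447$. In particular $|K(r)|\le|r|/2$, and $K(r)\ge r/4$ for $r\ge0$. Also $K(r)\le0$ for $r\le0$, because $\Phi_2$ increases with $r$. Using $\ln(1+K)\le K$,
\begin{align}
f_q(t)+f_{-q}(t)-2f_0(t)&\le\frac{(1+q)K(q)+(1-q)K(-q)}2\nonumber\\
&=\sum_{j\ge1}(c_{2j-1}+c_{2j})q^{2j}\le0.294q^2+0.153q^4 .\label{eq:values}
\end{align}

For the derivatives, put $\kappa=\sqrt{(1-r)/(1+r)}$. Since $\partial_a\Phi_2(a;r)=2\varphi(a)\Phi(\kappa a)$,
\[
f_r'(t)=t(\Lambda_r-1),\qquad \Lambda_r=\frac{1+r}{1+K(r)}\cdot\frac{\Phi(\kappa s)}{\Phi(s)} .
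\]
Concavity of $\Phi$ on $[0,\infty)$ gives $\Phi(\kappa s)/\Phi(s)\le1+(\kappa-1)st$. When $\kappa\le1$ it also gives $\Phi(\kappa s)/\Phi(s)\ge(1+\kappa)/2$.

If $r=q$, then $1-q\le\kappa\le1/(1+q)$. As $st\ge1/4$,
\[
1-\frac q2\le\frac{(1+q)(1-q/2)}{1+q/2}\le\Lambda_q\le\frac{1+3q/4}{1+q/4}\le1+\frac q2 .
\]
If $r=-q$, then $\kappa\ge1+q\ge(1-q/2)^{-1}$. Both $\Phi(\kappa s)/\Phi(s)$ and $1/(1+K(-q))$ then lie in $[1,\kappa]$, so
\[
1-q\le\Lambda_{-q}\le(1-q)\kappa^2=1+q .
\]
The two derivative terms therefore total at most $\frac58t^2q^2\le0.163q^2$. Combining this with Eq.~\ref{eq:values} and keeping three terms of $I$, the right side of the lemma exceeds the left by at least
\[
q^2\big(0.043-0.07q^2+q^4/30\big).
\]
The bracket decreases on $[0,1]$ and is positive at $q=1$.
\end{proof}

\begin{lem}\label{lem:second}
For fixed $0<\gamma\le0.009$, $\E Z_\gamma^2\le CN^{3/2}(\E Z_\gamma)^2$.
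\end{lem}

\begin{proof}
Pairs $y=\pm x$ contribute $2\E Z_\gamma$. For any other pair, take $x=\one$, let $A$ be the set where $y$ agrees with $x$, and let $B$ be its complement. Replacing $y$ by $-y$ if necessary, $|A|=N(1+q)/2$ with $0\le q<1$.

Let $u_i$ be the sum of row $i$ of $G$ over the part containing $i$, and let $v_i$ be its sum over the other part. Then $g_i(x)=u_i+v_i$ and $g_i(y)=u_i-v_i$. Both states are counted exactly when $|v_i|\le u_i-\gamma$ for all $i$.

The vectors $u_A$, $u_B$ and $v$ are independent. The entries of $v_A$ are independent of each other, as are those of $v_B$. Let $\bar v$ be the mean of the entries of $v_A$. It is a function of $v_B$, since $v_A$ and $v_B$ have the same sum. The centered vector $v_A^\circ=v_A-\bar v\one$ is independent of $v_B$, since all covariances between $v_A$ and $v_B$ equal $1/N$.

Condition on $u$, and let $\mathcal B_\gamma$ be the box $\{|v_i|\le u_i-\gamma\text{ for all }i\in A\}$. By Anderson's inequality and independence,
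\[
\P(v_A\in\mathcal B_\gamma\mid v_B)\le\P(v_A^\circ\in\mathcal B_\gamma)
\le\frac{\P(v_A\in\mathcal B_{\gamma-1/N})}{\P(|\bar v|\le1/N)}
\le C\sqrt N\,\P(v_A\in\mathcal B_{\gamma-1/N}),
\]
where the last step uses $\mathrm{Var}\,\bar v\le1/N$. Put $\gamma'=\gamma-1/N$. Averaging over $u$, the pair is counted with probability at most $C\sqrt N\,\pi_A\pi_B$, where $\pi_A=\P(|v_i|\le u_i-\gamma'\text{ for all }i\in A)$ and $\pi_B$ is defined likewise.

The covariance of $u_A$ is $(|A|I+\one\one^T)/N$. Given a common shift $m\sim\mathcal N(0,1/N)$, the pairs $(u_i+v_i,u_i-v_i)$ for $i\in A$ are thus independent, with means $m$, unit variances and correlation $q$. With $f_r$ and $t$ defined at $\gamma'$,
\[
\pi_A=\sqrt{\frac N{2\pi}}\int e^{Nf_q(m)}dm\le\exp\Big(Nf_q(t)+\frac N2f_q'(t)^2\Big).
\]
Here we used $f_q(m)\le f_q(t)+f_q'(t)(m-t)-(m-t)^2/2$, which holds because $\Phi_2(\cdot\,;q)$ is log-concave. The same bound holds for $\pi_B$ with $-q$ in place of $q$. By Lemma~\ref{lem:ineq}, each of the at most $N$ values of $q$ contributes at most $C\sqrt N e^{2N\Sigma(\gamma')}$ to $\E Z_\gamma^2$. Finally, $\Sigma(\gamma')\le\Sigma(\gamma)+1/N$, and Eq.~\ref{eq:first} applies.
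\end{proof}

\section{Counting gapped states: removing exceptional neurons}

Concentration will give many states that are gapped outside a small set of neurons. We repair those neurons one at a time, in the spirit of Talagrand's treatment of a single added perceptron constraint\cite{Talagrand}.

\begin{lem}\label{lem:half}
Let $n\le N$, let $\mathcal F\subset\{-1,1\}^n$ have at least $e^{N/10}$ elements, and let $w\sim\mathcal N(0,I_n/N)$. For large $N$, with probability at least $1-e^{-c\sqrt N}$, at least $e^{-2\sqrt N}|\mathcal F|$ elements $z\in\mathcal F$ satisfy $w\cdot z\ge1$.
\end{lem}

\begin{proof}
Put $M=\lceil e^{\sqrt N}\rceil$. A Hamming ball of radius $N/100$ has at most $e^{0.06N}$ points. As long as half of $\mathcal F$ remains, we can therefore greedily remove a group of $M$ points whose pairwise distances exceed $N/100$. This yields at least $|\mathcal F|/(2M)$ disjoint groups.

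In each group, Sudakov's inequality gives $\E\max_zw\cdot z\ge cN^{1/4}$. By Gaussian concentration, the maximum is below $1$ with probability at most $e^{-c'\sqrt N}$. By Markov's inequality, at least half of the groups contain a suitable point, except with probability $2e^{-c'\sqrt N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}(a)]
Fix $\zeta>0$ with $\gamma_1=\gamma+3\zeta\le0.009$. By Lemma~\ref{lem:second}, Eq.~\ref{eq:first} and the Paley--Zygmund inequality, the event $Z_{\gamma_1}\ge e^{N\Sigma(\gamma_1)}/3$ has probability at least $cN^{-3/2}$. Apply Gaussian concentration, with $r^2=8\ln N$, to the standardized entries of $G$. With high probability there is a symmetric matrix $G'$ in this event such that
\[
\sum_{i,j}(G_{ij}-G'_{ij})^2\le\frac{16\ln N}N .
\]
Let $Q$ be the set of rows of $G-G'$ with norm above $\zeta/\sqrt N$. Then $|Q|\le\ln^2N$ for large $N$.

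For any set $Q$, let $\mathcal F_Q$ be the set of $(\gamma+\zeta)$-gapped states of the network obtained from $W$ by deleting the neurons in $Q$. Take a state counted by $Z_{\gamma_1}$ for $G'$. Passing from $G'$ to $G$ changes each margin outside $Q$ by at most $\zeta$. Deleting $Q$ and the diagonal changes it by at most $(|Q|+1)N^{-1/3}<\zeta$. The restriction of the state thus lies in $\mathcal F_Q$. With high probability, then, some $Q$ of size at most $\ln^2N$ satisfies
\begin{equation}\label{eq:FQ}
|\mathcal F_Q|\ge2^{-|Q|}e^{N\Sigma(\gamma_1)}/3 .
\end{equation}

Now fix a set $Q$ of size at most $\ln^2N$ and condition on the weights among the other neurons. These determine $\mathcal F_Q$. The rows $(W_{ij})_{j\notin Q}$, $i\in Q$, remain independent Gaussian vectors. If Eq.~\ref{eq:FQ} holds, apply Lemma~\ref{lem:half} to these rows in turn. The size requirement is met at each step because $\Sigma(\gamma_1)>0.19$. Except with probability $|Q|e^{-c\sqrt N}$, at least $e^{-2|Q|\sqrt N}|\mathcal F_Q|$ elements $z\in\mathcal F_Q$ satisfy $\sum_{j\notin Q}W_{ij}z_j\ge1$ for every $i\in Q$. There are only $e^{O(\ln^3N)}$ sets $Q$, so with high probability this conclusion holds for every $Q$ satisfying Eq.~\ref{eq:FQ}.

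Extend each such $z$ by $+1$ on $Q$. Its margins are at least $1-o(1)$ on $Q$ and at least $\gamma+\zeta-o(1)$ elsewhere. This gives $e^{N(\Sigma(\gamma_1)-o(1))}$ states that are $\gamma$-gapped. Taking $\zeta$ small completes the proof.
\end{proof}

\section{Error correction: arbitrary errors}

The following argument combines the energy barrier around a gapped state\cite{Sellke} with an error-halving step, of the kind used for Hebbian networks\cite{KP} and expander codes\cite{SS}.

\begin{lem}\label{lem:basin}
Fix $\gamma,r\in(0,1)$ with $4\omega(r)\le\gamma$. Let $W$ be regular, $x$ be $\gamma$-gapped, and $N$ be large.
\begin{enumerate}
\item[(a)] From any state within distance $(\gamma r/25)^2N$ of $x$, every order that visits each neuron infinitely often leads to $x$.
\item[(b)] From any state within distance $rN/2$ of $x$, random order leads to $x$ within $\lceil4N\ln N\rceil$ updates, except with probability at most $1/N+2^{-rN/2}$.
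\end{enumerate}
\end{lem}

\begin{proof}
Let $1\le|S|\le rN$. By Eq.~\ref{eq:basic}, each $i\in T(S)$ has $(W\one_S)_i>\gamma/2\ge2\omega(|S|/N)$. Lemma~\ref{lem:sparse} gives
\begin{equation}\label{eq:halve}
|T(S)|<|S|/2 .
\end{equation}
A stable state has $T(S)=S$, so $x$ is the only stable state within distance $rN$ of $x$.

(a) Let $y$ have error set $S$ with $|S|\le rN$. Eq.~\ref{eq:basic}, (R1), (R3) and $\|h\|\le3\sqrt N$ give
\[
\gamma|S|\le E(y)-E(x)\le12\sqrt{|S|N}.
\]
The initial excess energy is at most $12\gamma rN/25<\gamma\lfloor rN\rfloor$. The trajectory therefore never reaches distance $\lfloor rN\rfloor$. It ends at a stable state, which must be $x$.

(b) One update raises $|S|$ with probability $|T(S)\setminus S|/N$ and lowers it with probability $|S\setminus T(S)|/N$. By Eq.~\ref{eq:halve}, the first probability is at most half the second. So $2^{|S|}$ is a supermartingale until $|S|$ exceeds $rN$, and that happens with probability at most $2^{-rN/2}$.

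Let $X_l$ be the number of errors after $l$ updates, set to zero once this exit has occurred. Eq.~\ref{eq:halve} gives $\E X_{l+1}\le(1-\frac1{2N})\E X_l$. Hence $\E X_l\le1/N$ for $l\ge4N\ln N$.
\end{proof}

\section{Error correction: random errors above the threshold}

\begin{proof}[Proof of Proposition~\ref{prop:recall}]
Put $a=10^{-4}\eta^2p$. For small $p$,
\begin{equation}\label{eq:a}
2\omega(a)\le\eta\nu/8 .
\end{equation}
Split the error set after $l$ updates as $S_l=R_l\cup D_l$. Here $R_l$ holds the errors among neurons not yet chosen for an update, and $D_l$ holds the others, so $D_0$ is empty. We first show that $R_l$ drives few neurons the wrong way, and then that $D_l$ stays small.

Fix $l$ and condition on the update order. The vector $e=\one_{R_l}$ has independent Bernoulli entries with means $\bar e_j\in\{0,p\}$. Put $\xi=2W(e-\bar e)$. By Eq.~\ref{eq:basic}, every $i\in T(S_l)$ satisfies at least one of
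\[
\text{(i) }\ \xi_i>h_i-\frac{\eta\nu}2,\qquad
\text{(ii) }\ |(W\bar e)_i|>\frac{\eta\nu}8,\qquad
\text{(iii) }\ |(W\one_{D_l})_i|>\frac{\eta\nu}8 .
\]
Since $\|W\bar e\|^2\le9p^2N$, at most $576pN/(\eta^2L)$ neurons satisfy (ii). If $|D_l|\le aN$, then at most $|D_l|/2$ satisfy (iii), by Lemma~\ref{lem:sparse} and Eq.~\ref{eq:a}.

For (i), set $b_i=h_i-3\eta\nu/4$ and $F(e)=\big(\sum_i(\xi_i-b_i)_+^2\big)^{1/2}$. This function of $e$ is convex and $6$-Lipschitz. Take $\lambda=L/(2\nu)$. By (R1) and the row sums in (R2),
\[
\E e^{\lambda\xi_i}\le\exp\Big(p\sum_j\big(e^{2\lambda W_{ij}}-1-2\lambda W_{ij}\big)\Big)=e^{2\lambda^2p+o(1)}\le2e^{L/2}.
\]
Since $z_+^2\le\lambda^{-2}e^{\lambda z}$ and $\lambda^{-2}=4p/L$, for $L\ge8$ we obtain
\[
\E(\xi_i-b_i)_+^2\le p\,e^{L/2-\lambda b_i}.
\]
Every neuron has $b_i\ge(2+\eta/4)\nu$, and all but $20\gamma N$ have $b_i\ge4\nu$. For small $p$ it follows that
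\[
\E F^2\le N\big(20\gamma\,p^{3/2+\eta/8}+p^{5/2}\big)\le p^2N/8 .
\]
The median of $F$ is thus at most $p\sqrt N/2$. By convex concentration, $F\le p\sqrt N$ except with probability $e^{-cN}$. In that case at most $16pN/(\eta^2L)$ neurons satisfy (i), since each contributes at least $(\eta\nu/4)^2$ to $F^2$.

Let $l_1=\lceil N\ln N\rceil$, and take $p$ so small that $592p/(\eta^2L)\le a/16$. By a union bound, except with exponentially small probability, the following implication holds for all $l\le l_1$:
\begin{equation}\label{eq:D}
aN/4\le|D_l|\le aN\quad\Longrightarrow\quad|T(S_l)|\le\frac{aN}{16}+\frac{|D_l|}2\le\frac34|D_l| .
\end{equation}

We now remove the conditioning on the order. Given the past, an update raises $|D_l|$ with probability $|T(S_l)\setminus D_l|/N$ and lowers it with probability $|D_l\setminus T(S_l)|/N$. While the conclusion of Eq.~\ref{eq:D} holds, the first probability is at most $3/4$ of the second, so $(4/3)^{|D_l|}$ is a supermartingale. Start it whenever $|D_l|$ rises to $\lceil aN/4\rceil$. Stop it when $|D_l|$ leaves $[aN/4,aN]$ or Eq.~\ref{eq:D} fails. Each such excursion ends above $aN$ with probability at most $(3/4)^{aN/2}$, and at most $l_1$ excursions begin by time $l_1$. Hence $|D_{l_1}|\le aN$ except with exponentially small probability.

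The probability that $aN$ or more neurons are still unchosen at time $l_1$ is at most $2^N(1-a)^{l_1}$. So $|S_{l_1}|\le2aN$ except with exponentially small probability. Finally, $4\omega(4a)\le8\omega(a)\le\gamma$, and Lemma~\ref{lem:basin}(b) with $r=4a$ completes the proof.
\end{proof}

\section{Distribution of inputs under random flips}

During an avalanche, the set of neurons able to flip depends on $W$, on $x$ and on the whole past. The next lemma shows that as long as this set is large, the random choice within it has a Gaussian effect on the inputs.

Fix $u\in(0,1)$ and a regular $W$. Consider any process $y(0)=\one,y(1),\dots,y(N)$ of the following form. At step $k$ the past determines a set $U_k$ of at least $uN$ neurons, and a uniformly chosen member of $U_k$ is flipped. Write $\Delta_k=y(k+1)-y(k)$, and let $\bar\Delta_k$ be its conditional mean, which has entries $-2y_j(k)/|U_k|$ on $U_k$ and zero elsewhere. Then
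\begin{equation}\label{eq:decomp}
Wy(k)=h+M(k)+Wv(k),\qquad M(k)=\sum_{l<k}W(\Delta_l-\bar\Delta_l),\quad v(k)=\sum_{l<k}\bar\Delta_l .
\end{equation}
Put $\sigma_k=2\sqrt{k/N}$ and
\[
d_k=\sup_{z\in\mathbb R}\Big|\frac1N\#\{i:h_i+M_i(k)\le z\}-\frac1N\sum_i\Phi\Big(\frac{z-h_i}{\sigma_k}\Big)\Big| .
\]

\begin{lem}\label{lem:clt}
$\E\max_{uN\le k\le N}d_k=o(1)$, uniformly over regular $W$ and all such processes.
\end{lem}

\begin{proof}
Fix $\Theta>0$ and let $|\theta|\le\Theta$. Error terms below may depend on $\Theta$ and $u$, but are uniform in $\theta$ and $k$. Define
\[
\chi_j=e^{\mathrm i\theta(h_j+M_j(k))},\qquad \phi_k=\frac1N\sum_j\chi_j,\qquad \zeta=M(k+1)-M(k).
\]
Let $\pi=\one_{U_k}/|U_k|$, and let $\E_k$ denote expectation given the past. By (R1), $\|\zeta\|\le12$ and $\|\zeta\|_\infty\le4N^{-1/3}$, so $\sum_j|\zeta_j|^3=o(1)$.

We have $\E_k\zeta=0$ and $\E_k\zeta_j^2=4/N+4(V\pi)_j-(W\bar\Delta_k)_j^2$. Since $\|\pi\|^2\le1/(uN)$, (R2) gives
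\[
\sum_j\big|\E_k\zeta_j^2-4/N\big|\le4\sqrt N\,\|V\|\,\|\pi\|+36\|\pi\|^2=o(1).
\]
Taylor expansion now yields
\begin{equation}\label{eq:drift}
\E_k\phi_{k+1}=(1-2\theta^2/N)\,\phi_k+o(\theta^2/N).
\end{equation}
To first order, $\phi_{k+1}-\phi_k=\mathrm i\theta\,\chi^T\zeta/N+O(\theta^2/N)$. Moreover
\[
\E_k|\chi^T\zeta|^2\le4\sum_j\pi_j|(W\chi)_j|^2\le36/u,
\]
so $\E_k|\phi_{k+1}-\phi_k|^2=O(\theta^2/N^2)$.

By this bound and Eq.~\ref{eq:drift}, for $k\le N$ the quantity $(1-2\theta^2/N)^{-k}\phi_k-\phi_0$ is a martingale of variance $O(\theta^2/N)$ plus a term that is $o(\theta^2)$. Doob's inequality gives
\[
\E\max_{k\le N}\big|\phi_k-\phi_0e^{-\theta^2\sigma_k^2/2}\big|=o(|\theta|).
\]
The two terms inside the absolute value are the characteristic functions of the two distributions compared in $d_k$. For $k\ge uN$, the second distribution has density at most $u^{-1/2}$. Esseen's inequality gives $\E\max d_k\le o(1)+C/(\Theta\sqrt u)$, and $\Theta$ is arbitrary.
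\end{proof}

\section{Avalanches below the threshold}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Set $\rho=\sqrt p/L$, $\mu=\eta/40$ and $k_1=\lfloor p^{0.6}N\rfloor$.

\medskip\noindent\emph{Energy added by the noise.}
Let $S$ be the initial error set and $k_0=|S|$. With probability $1-o(1)$, $|k_0-pN|\le N^{2/3}$. The sum $2\sum_{i\in S}h_i$ has mean at most $6pN$ and variance at most $36pN$, and $2|\one_S^TW\one_S|\le6k_0$. By Eq.~\ref{eq:basic}, with probability $1-o(1)$,
\begin{equation}\label{eq:added}
\text{the noisy copy has energy at most }E(x)+13pN .
\end{equation}

\medskip\noindent\emph{One process for the noise and the dynamics.}
Condition on a value of $k_0$ in the range above. Generate the noise by $k_0$ successive flips, taking $U_k$ for $k<k_0$ to be the set of neurons not yet flipped. For $k\ge k_0$, take $U_k$ to be the set of neurons with negative margin in $y(k)$. Under random order, the next neuron to flip is uniform in this set. The process therefore lists the successive states of the network.

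Let $k_*$ be the first $k\ge k_0$ at which fewer than $p^{-\mu}k$ margins are negative. From step $k_*$ on, replace $U_k$ by the set of all neurons. The modified process satisfies the hypotheses of Lemma~\ref{lem:clt} with $u=p/2$. With probability $1-o(1)$, therefore,
\begin{equation}\label{eq:good}
d_k\le p^2\qquad\text{for all }k_0\le k\le k_1 .
\end{equation}
We will show that Eq.~\ref{eq:good} forces $k_*>k_1$, so that the modification is never used in this range.

\medskip\noindent\emph{The Gaussian prediction is large.}
Define $P_k(z)=\frac1N\sum_i\Phi(z-h_i/\sigma_k)$ and $P_k=P_k(0)$. By hypothesis, $P_k\ge\rho\,\Phi(-\gamma/\sigma_k)$. We claim that, for small $p$,
\begin{equation}\label{eq:Pk}
NP_k\ge p^{-2\mu}k\qquad\text{for all }k_0\le k\le k_1 .
\end{equation}
For $k\ge k_0$ we have $\gamma/\sigma_k\le(1-\eta/2)\sqrt L+o(1)$. Since $\frac12+\frac12(1-\eta/2)^2\le1-3\eta/8$, the Gaussian tail estimate gives $P_k\ge p^{1-\eta/4}\ge p^{1-3\mu}$. This proves the claim for $k\le p^{1-\mu}N$. For larger $k$, the ratio $\gamma/\sigma_k\le p^{\mu/2}\sqrt L$ is small. Then $P_k\ge\rho/3\ge p^{0.55}\ge p^{0.6-2\mu}$, which proves the rest of the claim.

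Small shifts of the threshold barely change $P_k$. Let $|z|\le2/L$ and $w=h_i/\sigma_k\ge0$. If $w\le3\sqrt L$, the bound $(\ln\Phi)'(a)\le1+|a|$ gives $\Phi(z-w)=(1+O(L^{-1/2}))\Phi(-w)$. If $w>3\sqrt L$, both values are at most $p^4$. As $P_k\ge p$, for small $p$ we get
\begin{equation}\label{eq:shift}
|P_k(z)-P_k|\le0.05P_k\qquad\text{for }|z|\le2/L .
\end{equation}

\medskip\noindent\emph{The drift is negligible.}
Let $k_0\le k\le\min(k_*,k_1)$. Each earlier flip was drawn from a large set, so $v(k)$ is thinly spread. Precisely, $\|v(k)\|_1\le2k$ and
\[
\|v(k)\|_\infty\le\sum_{l<k}\frac2{|U_l|}\le5p+2p^\mu\sum_{l=k_0}^{k_1}\frac1l\le5p+2p^\mu L\le\beta:=p^{\mu/2}.
\]
Apply Lemma~\ref{lem:sparse} with the integer $b=\lceil2k/\beta\rceil$, which lies between $pN$ and $N$. All but at most $b$ entries of $Wv(k)$ are bounded in absolute value by
\[
2\beta\,\omega(b/N)\le C\sqrt{\beta L}\,\sigma_k\le\sigma_k/L,
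\]
where $C$ is absolute and the last step holds for small $p$. In addition, $y(k)$ has at most $k$ entries equal to $-1$. By Eq.~\ref{eq:decomp}, all but $b+k$ neurons thus have a margin in $y(k)$ that is within $\sigma_k/L$ of $h_i+M_i(k)$. By Eq.~\ref{eq:Pk}, the number of exceptions satisfies $b+k\le4k/\beta\le0.01NP_k$.

Together with Eqs.~\ref{eq:good} and \ref{eq:shift}, this gives
\begin{equation}\label{eq:counts}
\#\{i:h_i(y(k))<0\}\le1.1NP_k,\qquad
\#\{i:h_i(y(k))\le-\sigma_k/L\}\ge0.9NP_k .
\end{equation}
By Eq.~\ref{eq:Pk}, the second count exceeds $p^{-\mu}k$. Hence $k\ne k_*$. It follows that $k_*>k_1$ and that Eq.~\ref{eq:counts} holds for all $k_0\le k\le k_1$.

\medskip\noindent\emph{Energy released by the avalanche.}
For $k_1/2\le k<k_1$, let $X_k$ indicate that step $k$ flips a neuron whose margin is at most $-\sigma_k/L$. On the event in Eq.~\ref{eq:good}, Eq.~\ref{eq:counts} gives $\E_kX_k\ge0.8$ at all these steps. By Azuma's inequality, $\sum_k(X_k-\E_kX_k)\ge-N^{2/3}$ with probability $1-o(1)$. So with probability $1-o(1)$, at least $k_1/4$ of these steps have $X_k=1$.

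Each such step lowers the energy by at least $2\sigma_k/L\ge2p^{0.3}/L$, and no step after $k_0$ raises it. The total decrease is therefore at least $p^{0.9}N/(3L)$, which exceeds $13pN$ for small $p$. By Eq.~\ref{eq:added}, the energy is then strictly below $E(x)$, and it stays so. Every estimate above is uniform in $W$ and $x$.
\end{proof}

\section{Proofs of the capacity bounds}

By Lemma~\ref{lem:reg}, we may assume that $W$ is regular. We use the expansion $\Sigma(\gamma)=\Sigma_0-t_0\gamma+O(\gamma^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Choose $\gamma\in(0,0.009)$ with $\Sigma(\gamma)>\alpha$, and then $r>0$ with $4\omega(r)\le\gamma$. Proposition~\ref{prop:count}(a) supplies $e^{\alpha N}$ states that are $\gamma$-gapped. Lemma~\ref{lem:basin}(a) applies to each, with $\delta=(\gamma r/25)^2$. The last assertion is Proposition~\ref{prop:count}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
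Let $\eta=\min(\epsilon,1/2)$, so that $t_0\eta<\epsilon$.

For the lower bound, take $\gamma=(2+\eta)\nu$. Proposition~\ref{prop:count}(a) supplies $e^{N(\Sigma(\gamma)-p)}$ states that satisfy the hypotheses of Proposition~\ref{prop:recall}. For small $p$, $\Sigma(\gamma)-p\ge\Sigma_0-(2t_0+\epsilon)\nu$.

For the upper bound, take $\gamma=(2-\eta)\nu$ and $\rho=\sqrt p/L$. By Proposition~\ref{prop:fail}, for large $N$, every stable state whose recall probability is at least a given positive constant has fewer than $\rho N$ margins below $\gamma$. By Proposition~\ref{prop:count}(b), the number of such states has exponent at most
\[
\Sigma(\gamma-\rho)+8\rho+\rho\ln(1/\rho)=\Sigma_0-(2-\eta)t_0\nu+O(\sqrt p).
\]
Since $\sqrt p/\nu\to0$ as $p\to0$, this is at most $\Sigma_0-(2t_0-\epsilon)\nu$ for small $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
For the lower bound, apply Proposition~\ref{prop:count}(a) and Lemma~\ref{lem:basin}(b) with $r=2p$ and $\gamma=4\omega(2p)$. As $p\to0$, $\gamma/\nu\to20\sqrt2$, and $20\sqrt2\,t_0<15$.

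For the upper bound, independent noise at level $0.99p$ makes at most $pN$ errors with probability $1-o(1)$. Every state counted by $C_N^{\rm adv}(p)$ thus has recall probability at least $1/3$ at that level. Theorem~\ref{thm:main} gives the bound, because $2t_0\sqrt{0.99}>1$.
\end{proof}

\end{document}
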